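# A Critical Point for α-loss in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax excess risk of logistic regression under $\alpha$-loss for every $\alpha\in[1,\infty]$, dimension $d$, and sample size $n$, up to factors that depend only on the radius $r$ of the features and parameters. The rate changes at $\alpha^*=1/(1-e^{-r^2})$. For $2\le d\le\sqrt n$, it is $d/n$ below $\alpha^*$, $\sqrt d\,n^{-3/4}$ at $\alpha^*$, and $n^{-1/2}$ above $\alpha^*$, with a critical window of width $\sqrt d\,n^{-1/4}$. For $d=1$, the critical rate is $n^{-4/5}$. Empirical risk minimization attains all of these rates. We also show that, for $d\ge2$, the worst local minimizer of the empirical risk pays an additional price of order $(1/\alpha^*-1/\alpha)_+^3$. Finally, we prove that learning within the logistic model is NP-hard for every $\alpha>\alpha^*$.

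## I. Introduction

A surrogate loss for classification should resemble the $0$-$1$ loss, and its risk should be easy to minimize from a finite sample. A tunable family of losses lets us ask how much of the first property can be had before the second is lost.

In [1], Sypherd *et al.* bring to classification the $\alpha$-loss of Liao *et al.* [2], also known as generalized cross entropy [3]. Its margin form runs from logistic loss at $\alpha=1$ to sigmoid loss at $\alpha=\infty$. For logistic regression on a ball, and under conditions on the data, they bound the gap between the empirical and true risks at empirical local minimizers by $O(\sqrt{\log n/n})$. They deduce that the excess risk of the empirical minimizer vanishes, and they leave the choice of $\alpha$ open. In [4], a uniform Rademacher bound gives excess risk $O(n^{-1/2})$ for every $\alpha$. The same work shows that convexity survives for some $\alpha>1$ when the radius is small, and [4], [5] give optimization guarantees that weaken as $\alpha$ grows. These upper bounds do not say whether increasing $\alpha$ has an unavoidable cost.

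The gap between the two risks fluctuates at order $n^{-1/2}$ even for a fixed parameter, so the room for improvement lies in the excess risk. For losses that are strongly convex in the margin, localization gives the rate $d/n$ [6], [7], and Shamir [8] proves corresponding lower bounds for squared loss. In [9], Hazan *et al.* use the flatness of logistic loss at large margins to prove slow rates for sample sizes at most exponential in the radius, and they find that dimension one is special. Closest to our work, Marsden *et al.* [10] prove an asymptotic lower bound of order $n^{-3/4}$, even under slight misspecification, for losses with an inflection point in the central half of the range of margins. For $\alpha$-loss, this covers $\alpha\ge1/(1-e^{-r^2/2})$. The use of tied minimizers to force slow rates is familiar from [11], [12].

We give matching upper and lower bounds for all $\alpha$, $d$, and $n$. In fixed dimension, they show that the rate $n^{-1/2}$ can be improved if and only if $\alpha\le\alpha^*$. In particular, the distribution-free rate is $n^{-1/2}$ throughout the range covered by [10]. The exponent $3/4$ is correct only at $\alpha^*$, and only for $d\ge2$. There, the usual argument based on the modulus of convexity [6] gives $(d/n)^{3/4}$, which is too large by a factor $d^{1/4}$. We then show that $\alpha^*$ is also the exact threshold for bad local minimizers and for computational hardness.

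## II. Preliminaries

### A. α-loss in the Logistic Model

Let $\sigma(z)=1/(1+e^{-z})$ and $q=1-1/\alpha\in[0,1]$. The margin-based $\alpha$-loss is
$$\tilde l^\alpha(z)=\frac{1-\sigma(z)^q}{q},$$
read as $-\log\sigma(z)$ when $q=0$. As in [1], the feature vector $X$ and the parameter lie in the Euclidean ball of radius $r$ in $\mathbb R^d$, and $Y\in\{-1,1\}$.

We rescale to the unit ball $\mathbb B$. Put $b=r^2$, $Z=YX/r$, and $\varphi(t)=\tilde l^\alpha(bt)$. For $\theta\in\mathbb B$ and i.i.d. copies $Z_1,\dots,Z_n$ of $Z$, the true and empirical risks are
$$R(\theta)=\mathbb E\,\varphi(\theta\cdot Z),\qquad \hat R(\theta)=\frac1n\sum_{i=1}^n\varphi(\theta\cdot Z_i).$$

Every distribution of $Z$ on $\mathbb B$ can occur: take $Y$ uniform and independent of $Z$, and let $X=rYZ$. Our lower bounds use such pairs, which satisfy the symmetry assumption of [1, Thm. 2]. We do not impose the further condition of that theorem on the class mean, which forces $\nabla R$ to be nonzero everywhere.

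**Definition 1.** The excess risk of $\theta$ is $\mathcal E(\theta)=R(\theta)-\min_{\mathbb B}R$. The minimax excess risk is
$$\mathfrak M=\inf_{\hat\theta}\sup_P\mathbb E\,\mathcal E(\hat\theta),$$
where $\hat\theta$ ranges over possibly randomized $\mathbb B$-valued functions of the sample, and $P$ over all data distributions.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r$ and may change between occurrences. We write $f\asymp g$ for $cg\le f\le Cg$, and $x_\pm=\max\{\pm x,0\}$.

### B. Curvature

Define
$$\alpha^*=\frac1{1-e^{-b}},\qquad \varepsilon=\frac1{\alpha^*}-\frac1\alpha=q-e^{-b}\in(-1,1).$$
Differentiation gives
$$\varphi'(t)=-b\,\sigma(bt)^q\sigma(-bt)=-\frac{b\,e^{-bt/(2\alpha)}}{(2\cosh(bt/2))^{1+q}}\tag{1}$$
and $\varphi''(t)=b^2\sigma(bt)^q\sigma(-bt)^2(e^{bt}-q)$. Thus $\varphi$ is convex on $[-1,1]$ exactly when $\alpha\le\alpha^*$.

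On this interval, $e^{bt}-q=(e^{bt}-e^{-b})-\varepsilon$ and $e^{bt}-e^{-b}\asymp1+t$. Hence there is $L=L(r)\ge2$ such that, for all $\alpha$ and all $t\in[-1,1]$,
$$1/L\le-\varphi'(t)\le L,\tag{2}$$
$$\frac{1+t+\varepsilon_-}{L}-L\varepsilon_+\le\varphi''(t)\le L(1+t+\varepsilon_-)-\frac{\varepsilon_+}{L}.\tag{3}$$
We set $K=L^2$.

### C. Probabilistic Tools

We use three standard results.

**Proposition 1** (Sudakov–Fernique [13, Ch. 7]). *If centered Gaussian processes on a finite set satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\max_tX_t\le\mathbb E\max_tY_t$.*

The next statement combines symmetrization, contraction, the comparison of Rademacher with Gaussian averages, and Bousquet's inequality.

**Proposition 2** ([14, Chs. 11–12]). *Let $\theta^*\in S\subset\mathbb B$ and let $g_1,\dots,g_n$ be independent standard Gaussians. Put*
$$w=\mathbb E\sup_{\theta\in S}\frac1{\sqrt n}\sum_ig_iZ_i\cdot(\theta-\theta^*),\qquad v=\sup_{\theta\in S}\mathbb E\big((\theta-\theta^*)\cdot Z\big)^2.$$
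*For every $y\ge1$, with probability at least $1-e^{-y}$,*
$$\sup_{\theta\in S}\big[(R-\hat R)(\theta)-(R-\hat R)(\theta^*)\big]\le C\Big(\frac w{\sqrt n}+\sqrt{\frac{vy}n}+\frac yn\Big).$$

**Proposition 3** (Assouad [15, Ch. 2]). *Let $P_v$, $v\in\{\pm1\}^k$, satisfy $\chi^2(P_v\|P_{v'})\le1/(2n)$ whenever $v$ and $v'$ differ in one coordinate. Suppose there is a map $\hat v:\mathbb B\to\{\pm1\}^k$ such that, under each $P_v$,*
$$\mathcal E(\theta)\ge\frac\Gamma k\,\#\{j:\hat v_j(\theta)\ne v_j\}\quad\text{for all }\theta\in\mathbb B.$$
*Then $\mathfrak M\ge\Gamma/4$.*

## III. Results

### A. Minimax Excess Risk

Let $\tau=\min\{1,\sqrt d\,n^{-1/4}\}$, and define
$$\rho=\begin{cases}\dfrac1{\sqrt n}\Big(\varepsilon_++\dfrac{\tau^2}{\tau+\varepsilon_-}\Big)&d\ge2,\\[3mm]\dfrac{\varepsilon_+^{3/2}}{\sqrt n}+\dfrac1{n\,(n^{-1/5}+\varepsilon_-)}&d=1.\end{cases}$$

**Theorem 1.** *For all $\alpha\in[1,\infty]$ and $n,d\ge1$, we have $\mathfrak M\asymp\rho$. Moreover, for every distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $\theta\in\mathbb B$ satisfy*
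$$\mathcal E(\theta)\le2\big(\hat R(\theta)-\min_{\mathbb B}\hat R\big)+C\rho\log(e/\delta).\tag{4}$$

The constants are uniform in $\alpha$, so $\alpha$ may approach $\alpha^*$ as $n$ grows. The critical rate holds for $|\varepsilon|$ up to order $\tau$ when $d\ge2$, and up to order $n^{-1/5}$ when $d=1$. Table I gives the rates for fixed $\alpha$. For example, $\alpha^*\approx1.58$ when $r=1$.

| | $d=1$ | $d\ge2$ |
|---|---|---|
| $\alpha<\alpha^*$ | $n^{-1}$ | $\min\{d/n,\ n^{-1/2}\}$ |
| $\alpha=\alpha^*$ | $n^{-4/5}$ | $\min\{\sqrt d\,n^{-3/4},\ n^{-1/2}\}$ |
| $\alpha>\alpha^*$ | $n^{-1/2}$ | $n^{-1/2}$ |

*Table I: Minimax excess risk for fixed $\alpha$ and $r$.*

The upper bound rests on the size of the sublevel sets of $R$. Fix a minimizer $\theta^*$ of $R$. Let $\Sigma=\mathbb E ZZ^T$ and $G\sim N(0,\Sigma)$. For $u>0$, define
$$S_u=\{\theta\in\mathbb B:\mathcal E(\theta)\le u\},\qquad W(u)=\mathbb E\sup_{\theta\in S_u}G\cdot(\theta-\theta^*).$$
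Let $\hat W(u)$ be the quantity $w$ of Proposition 2 for $S=S_u$.

**Proposition 4.** *For every distribution and every $u>0$:*

1. *$W(u)\le2$ and $\hat W(u)\le\min\{2,\ W(u)+2\sqrt{d/n}\}$;*
2. *if $\varepsilon<0$, then $W(u)\le C\sqrt{ud/\varepsilon_-}$;*
3. *$W(u)\le C\big(\varepsilon_++(ud)^{1/3}\big)$;*
4. *if $d=1$, then $W(u)\le C\big(\varepsilon_+^{3/2}+u^{3/8}\big)$.*

Part 3 is the main step. Near $\alpha^*$, the loss has small or negative curvature only at features close to $-\theta$. Such features lie in a small cap and generate little noise. Although $S_u$ need not be convex or connected, we show that its width is controlled by that cap, with no factor of $d$ multiplying $\varepsilon_+$. The proof is in Appendix A.

The following lower bounds are proved in Appendix B.

**Proposition 5.**

1. *If $d\ge2$ and $K\varepsilon_+\le\tau/6$, then $\mathfrak M\ge c\tau^2/\big(\sqrt n(\tau+\varepsilon_-)\big)$.*
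2. *If $d\ge2$, then $\mathfrak M\ge c\varepsilon_+/\sqrt n$.*
3. *If $d=1$ and $K\varepsilon_+\le n^{-1/5}/4$, then $\mathfrak M\ge c/\big(n(n^{-1/5}+\varepsilon_-)\big)$.*
4. *If $d=1$ and $K\varepsilon_+>n^{-1/5}/4$, then $\mathfrak M\ge c\varepsilon^{3/2}/\sqrt n$.*

*Proof of Theorem 1.* For the lower bound, first let $d\ge2$. If $K\varepsilon_+\le\tau/6$, average parts 1 and 2 of Proposition 5. Otherwise $\rho\le C\varepsilon/\sqrt n$, and part 2 suffices. For $d=1$, each of parts 3 and 4 bounds the term of $\rho$ that dominates, up to a constant, in its range.

For the upper bound, note that $\rho\ge1/(2n)$. We claim that
$$W(u)+\hat W(u)\le C\sqrt{n\rho u}\qquad\text{for all }u\ge\rho.\tag{5}$$
If $d\ge2$ and $\tau=1$, then $\sqrt n\rho\ge1/2$, and part 1 of Proposition 4 gives (5). In all other cases $\rho\ge d/(2n)$. Then $\sqrt{d/n}\le2\sqrt n\rho\le2\sqrt{n\rho u}$, so it suffices to bound $W$.

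- Suppose that $d\ge2$ and $\varepsilon_-\ge\tau$, or that $d=1$ and $\varepsilon_-\ge n^{-1/5}$. Then $d/\varepsilon_-\le2n\rho$, and part 2 applies.
- Suppose that $d\ge2$ and $\varepsilon_-<\tau$. Then $\sqrt n\rho\ge\varepsilon_++\tau/2$, so $\rho d=\sqrt n\rho\,\tau^2\le4(\sqrt n\rho)^3$. Part 3 gives $W(u)\le C\sqrt n\rho\,(u/\rho)^{1/3}$.
- Suppose that $d=1$ and $\varepsilon_-<n^{-1/5}$. Then $\rho\ge n^{-4/5}/2$, so $\rho^{3/8}\le2\sqrt n\rho$. Part 4 gives $W(u)\le C\sqrt n\rho\,(u/\rho)^{3/8}$.

This proves (5).

For $\theta\in S_u$ and $h=\theta-\theta^*$, we have $W(u)\ge\mathbb E(G\cdot h)_+$, so $\mathbb E(h\cdot Z)^2\le2\pi W(u)^2$. Let $D(u)$ be the supremum in Proposition 2 for $S=S_u$. For $u\ge\rho$ and $y\ge1$, it follows that $D(u)\le C(\sqrt{\rho uy}+\rho y)$ with probability at least $1-e^{-y}$.

Put $x=\log(e/\delta)$ and $u_j=2^jC_0\rho x$. For each $j\ge1$, apply the last bound with $u=u_j$ and $y=x+j\le2^jx$. If $C_0$ is large enough, then with probability at least $1-\delta$ we have $D(u_j)\le u_j/4$ for all $j\ge1$. On this event, $u_{j-1}<\mathcal E(\theta)\le u_j$ implies
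$$\hat R(\theta)-\hat R(\theta^*)\ge\mathcal E(\theta)-u_j/4\ge\mathcal E(\theta)/2.$$
This proves (4). Integrating its tail at an empirical minimizer gives $\mathfrak M\le C\rho$. ∎

### B. Local Minimizers of the Empirical Risk

The bound in [1, Thm. 2] concerns local minimizers, so we also determine their excess risk. Define
$$\mathfrak M_{\rm loc}=\sup_P\mathbb E\sup\{\mathcal E(\theta):\theta\text{ is a local minimizer of }\hat R\text{ on }\mathbb B\},$$
where minimizers on the boundary are included.

**Theorem 2.** *For all $\alpha\in[1,\infty]$, $n\ge1$, and $d\ge2$, we have $\mathfrak M_{\rm loc}\asymp\rho+\varepsilon_+^3$.*

*Proof.* Let $t,t'\in[-1,1]$ and $\Delta=t'-t$. Note that $|\Delta|\le(1+t)+(1+t')$. Taylor's formula and (3) give
$$\varphi(t')-\varphi(t)-\varphi'(t)\Delta\ge\frac{\Delta^2}L\Big(\frac{1+t}3+\frac{1+t'}6-\frac{K\varepsilon_+}2\Big)\ge\frac{\Delta^2(|\Delta|-3K\varepsilon_+)}{6L}\ge-C\varepsilon_+^3.$$
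A local minimizer $\theta$ satisfies $\nabla\hat R(\theta)\cdot(\theta'-\theta)\ge0$ for all $\theta'\in\mathbb B$. Averaging the display over the sample yields $\hat R(\theta)-\min\hat R\le C\varepsilon_+^3$. The upper bound now follows from (4). The lower bound is proved in Appendix C. ∎

Thus, for $\alpha\le\alpha^*$, every local minimizer is minimax optimal. For every larger $\alpha$, a local minimizer can have a vanishing generalization gap while its excess risk stays bounded away from zero.

### C. Computational Hardness

An *efficient learner* is a randomized algorithm that is given $d$, an accuracy $\xi>0$, and samples of $Z$ with rational coordinates. It runs in time polynomial in $d$, $1/\xi$, and the bit length of a sample. With probability at least $2/3$, it returns $\theta\in\mathbb B$ with $\mathcal E(\theta)\le\xi$.

For $\alpha\le\alpha^*$, the risk is convex and Lipschitz, so projected stochastic gradient descent reaches accuracy $\xi$ in $O(\xi^{-2})$ steps [16, Ch. 14]. This range of $\alpha$ cannot be extended.

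**Theorem 3.** *Fix $r>0$ and $\alpha\in(\alpha^*,\infty]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no efficient learner.*

The proof is in Appendix D. In [17], Šíma proves that training a sigmoidal neuron with unrestricted weights is hard. Theorem 3 holds for every fixed radius, however small, and for an arbitrarily slight loss of convexity. The requirement that the output be a parameter in $\mathbb B$ matters: for $\alpha=\infty$ and fixed $r$, kernel predictors compete with the logistic model in polynomial time [18].

## IV. Concluding Remarks

We have shown that a single value of $\alpha$ marks the end of fast rates, of benign local minimizers, and of efficient learning in the bounded logistic model. Our results are worst-case statements about the $\alpha$-risk of learners that stay within this model. They do not apply to mixtures of soft classifiers such as those in [10], and they do not exclude gains in $0$-$1$ accuracy from taking $\alpha>\alpha^*$ on particular data. We have not optimized the dependence of the constants on $r$. Finding the shape of the critical window when $r$ grows with $n$ is a natural next problem.

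## V. Appendix

### A. Proof of Proposition 4

*Proof of Part 1.* Given the sample, $n^{-1/2}\sum_ig_iZ_i$ has law $N(0,\hat\Sigma)$, where $\hat\Sigma=n^{-1}\sum_iZ_iZ_i^T$. Both $\Sigma$ and $\hat\Sigma$ have trace at most one, and $\|\theta-\theta^*\|\le2$. Hence $W,\hat W\le2$.

Couple the two Gaussian vectors as $\Sigma^{1/2}g$ and $\hat\Sigma^{1/2}g$, with $g$ standard Gaussian. In terms of the Frobenius norm, this gives
$$\hat W(u)\le W(u)+2\big(\mathbb E\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_F^2\big)^{1/2}.$$
The range of $\Sigma$ contains $Z$ almost surely, so we may restrict to it and assume that $\Sigma$ is invertible. Let $(x_i,e_i)$ and $(y_j,f_j)$ be orthonormal eigenpairs of $\hat\Sigma^{1/2}$ and $\Sigma^{1/2}$. Then
$$\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_F^2=\sum_{i,j}(x_i-y_j)^2(e_i\cdot f_j)^2\le\sum_{i,j}\frac{(x_i^2-y_j^2)^2}{y_j^2}(e_i\cdot f_j)^2=\|(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|_F^2.$$
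By independence, the last expression has mean at most $n^{-1}\mathbb E[\|Z\|^2Z^T\Sigma^{-1}Z]\le d/n$. This proves part 1.

*Two inequalities.* If $G'\sim N(0,\Sigma')$ in $\mathbb R^d$, then Cauchy–Schwarz gives
$$\mathbb E\sup\{G'\cdot h:h^T\Sigma'h\le v\}\le\sqrt{vd}.\tag{6}$$

Next, put $a_\theta=1+\theta\cdot Z\ge0$ and $U=16Lu$. By (3), whenever $m\pm\Delta/2\in[-1,1]$,
$$\varphi(m+\tfrac\Delta2)+\varphi(m-\tfrac\Delta2)-2\varphi(m)=\frac{\Delta^2}4\int_{-1}^1(1-|y|)\,\varphi''(m+\tfrac{y\Delta}2)\,dy\ge\frac{\Delta^2}{4L}(1+m+\varepsilon_--K\varepsilon_+).$$
For $\theta,\theta'\in S_u$, we have $R(\theta)+R(\theta')-2R((\theta+\theta')/2)\le2u$. Therefore, with $h=\theta-\theta'$,
$$\mathbb E\big[(h\cdot Z)^2(a_\theta+a_{\theta'}+2\varepsilon_--2K\varepsilon_+)\big]\le U.\tag{7}$$

*Proof of Part 2.* If $\varepsilon<0$, then (7) gives $h^T\Sigma h\le U/(2\varepsilon_-)$. Apply (6).

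*Proof of Part 3.* Let $s=16K\varepsilon_++(ud)^{1/3}$. By (7), all $\theta,\theta'\in S_u$ satisfy
$$\mathbb E\big[(h\cdot Z)^2(a_\theta+a_{\theta'}-s/8)\big]\le U.\tag{8}$$
Since $Z,\theta,\theta'\in\mathbb B$, we also have
$$a_\theta\ge\tfrac12\|Z+\theta\|^2,\qquad a_\theta+a_{\theta'}\ge\max\{\|h\|^2/4,\ |h\cdot Z|\}.\tag{9}$$
Every real $\Delta$ satisfies $\Delta^2(|\Delta|-s/8)\ge s\Delta^2-5s^3$, as one sees by treating $|\Delta|\ge2s$ and $|\Delta|<2s$ separately. Thus (8) and (9) imply
$$h^T\Sigma h\le U/s+5s^2.\tag{10}$$

*Step 1: distant parameters.* Suppose $\theta\in S_u$ and $h=\theta-\theta^*$ has $\|h\|^2>s$. Then (8) and (9) give $h^T\Sigma h\le8U/s$. By (6), these parameters contribute at most $\sqrt{8Ud/s}$ to $W(u)$. It remains to treat
$$T=\{\theta\in S_u:\|\theta-\theta^*\|^2\le s\}.$$

*Step 2: features in the cap.* Let $V=Z+\theta^*$, and let $A$ be the event $\{\|V\|^2\le4s\}$. Write $G=G_{\rm in}+G_{\rm out}$, where the summands are independent centered Gaussians with covariances $\mathbb E[ZZ^T\mathbf 1_A]$ and $\mathbb E[ZZ^T\mathbf 1_{A^c}]$. Let $\|\cdot\|_{\rm in}$ and $\|\cdot\|_{\rm out}$ be the seminorms defined by these two matrices. Put
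$$w_{\rm in}=\mathbb E\sup_{\theta\in T}G_{\rm in}\cdot(\theta-\theta^*),$$
and define $w_{\rm out}$ in the same way.

Let $(G_V,g)$ be a centered Gaussian vector in $\mathbb R^d\times\mathbb R$ with the same second moments as $(V\mathbf 1_A,\mathbf 1_A)$. Then $G_V-g\theta^*$ has the law of $G_{\rm in}$. Also $\mathbb E\|G_V\|\le2\sqrt s$ and $\mathbb E|g|\le\mathbb P(A)^{1/2}$. For $h\in T-\theta^*$, the triangle inequality in $L^2$ gives
$$|h\cdot\theta^*|\,\mathbb P(A)^{1/2}=\|(h\cdot V-h\cdot Z)\mathbf 1_A\|_{L^2}\le2s+(h^T\Sigma h)^{1/2}.$$
Together with (10), this yields
$$w_{\rm in}\le4s+\sqrt{U/s+5s^2}.$$

*Step 3: features outside the cap.* On $A^c$, every $\theta\in T$ has $\|Z+\theta\|\ge\sqrt s$, and hence $a_\theta\ge s/2$. So (8) gives, for all $\theta,\theta'\in T$,
$$7\|\theta-\theta'\|_{\rm out}^2\le8U/s+\|\theta-\theta'\|_{\rm in}^2.$$
Choose a maximal subset $T_0\subset T$ whose distinct points satisfy $\|\theta-\theta'\|_{\rm out}^2\ge8U/s$. It is finite because $T$ is bounded. On $T_0$, the last display implies $\|\theta-\theta'\|_{\rm out}\le\|\theta-\theta'\|_{\rm in}$. By Proposition 1,
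$$\mathbb E\max_{\theta\in T_0}G_{\rm out}\cdot(\theta-\theta^*)\le w_{\rm in}.$$
By maximality, every point of $T$ is within $\sqrt{8U/s}$ of $T_0$ in $\|\cdot\|_{\rm out}$. Thus (6) gives $w_{\rm out}\le w_{\rm in}+\sqrt{8Ud/s}$.

Combining the three steps, we obtain $W(u)\le C(s+\sqrt{ud/s})\le C(\varepsilon_++(ud)^{1/3})$.

*Proof of Part 4.* Replacing $Z$ by $-Z$ if necessary, assume that $\theta^*\ge0$. Let $\theta\in S_u$, $h=\theta-\theta^*$, $p=\mathbb EZ^2$, and $v=ph^2$.

First, $a_\theta+a_{\theta^*}\ge|h|/2$. Indeed, if $\theta\ge0$, the sum is at least $(1-\theta)+(1-\theta^*)\ge|h|$. If $\theta<0$, one of the two terms is at least one.

Second, $R'(\theta^*)\le0$ because $\theta^*>-1$ is a minimizer. By (2), this implies $\mathbb EZ_-\le K\,\mathbb EZ_+$. Hence $p\le\mathbb E|Z|\le(1+K)\mathbb EZ_+$, and
$$\mathbb E[Z^2a_{\theta^*}]\ge\mathbb EZ_+^2\ge p^2/(1+K)^2.$$

These two observations give $\mathbb E[Z^2(a_\theta+a_{\theta^*})]\ge cp(|h|+p)\ge cp\,v^{1/3}$. By (7), $v(cv^{1/3}-2K\varepsilon_+)\le U$, so $v\le C(\varepsilon_+^3+u^{3/4})$. Apply (6). ∎

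### B. Proof of Proposition 5

The point configurations below adapt those of Hazan *et al.* [9]. We place them at a distance from the boundary of the margin range that depends on $n$, $d$, and $\varepsilon$.

*A construction for Parts 1 and 3.* Suppose that $0<s\le1/4$ and $K\varepsilon_+\le s$. Put
$$\lambda=1-K\varepsilon_+\ge3/4,\qquad\kappa=s+\varepsilon_-,\qquad\psi(t)=\varphi(\lambda t).$$
Since $1+\lambda t=\lambda(1+t)+K\varepsilon_+$, (2) and (3) give, on $[-1,1]$,
$$|\psi'(t)|\asymp1,\qquad c(1+t+\varepsilon_-)\le\psi''(t)\le C(1+t+\kappa).\tag{11}$$

Let $\mu$ be a finitely supported measure on $\mathbb B$ with total mass in $[1,2]$ and $\sum_z\mu(z)z=0$. For $\vartheta\in\mathbb B$, let $P_\vartheta$ give the point $\lambda z$ a probability proportional to $\mu(z)/|\psi'(\vartheta\cdot z)|$. This probability is of order $\mu(z)$, and $\nabla R(\vartheta)=0$ under $P_\vartheta$.

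For $t,t'\in[-1,1]$ and $y\in[0,1]$, we have $1+t+y(t'-t)\ge(1-y)(1+t)$. Taylor's formula and (11) therefore show that, under $P_\vartheta$,
$$\mathcal E(\theta)\ge c\sum_z\mu(z)\,(1+\vartheta\cdot z+\varepsilon_-)\big((\theta-\vartheta)\cdot z\big)^2.\tag{12}$$

*Proof of Part 1.* Let $k=\min\{d-1,\lfloor\sqrt n\rfloor\}$, so that $\tau^2/2\le k/\sqrt n\le\tau^2$. Take $s=\sqrt k\,n^{-1/4}/4\in[\tau/6,\tau/4]$ and $\beta=1-s$. With $e_0,\dots,e_k$ orthonormal, define
$$z_0=\beta e_0,\qquad z_{j,\pm}=-\beta e_0\pm\sqrt s\,e_j\quad(1\le j\le k).\tag{13}$$
These points lie in $\mathbb B$ because $\beta^2+s\le1$. Let $\mu(z_0)=1$ and $\mu(z_{j,\pm})=1/(2k)$.

For a constant $0<\gamma\le1/16$ and $v\in\{\pm1\}^k$, put
$$\Delta=\frac\gamma\kappa\sqrt{\frac kn}=\frac{16\gamma s^2}{\kappa\sqrt k}\le\frac s{\sqrt k},\qquad\vartheta_v=\beta e_0+\frac\Delta{\sqrt s}\sum_{j=1}^kv_je_j.$$
Then $\|\vartheta_v\|^2\le\beta^2+s\le1$, and
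$$1+\vartheta_v\cdot z_{j,\pm}=2s-s^2\pm v_j\Delta\in[s/2,3s].$$
Every vector $h$ satisfies $\sum_\pm(h\cdot z_{j,\pm})^2\ge2s(h\cdot e_j)^2$. Hence (12) gives, under $P_{\vartheta_v}$,
$$\mathcal E(\theta)\ge\frac{c\kappa\Delta^2}k\,\#\{j:v_j\,\theta\cdot e_j\le0\}.$$

Changing $v_j$ exchanges the masses of $\lambda z_{j,+}$ and $\lambda z_{j,-}$ and leaves all other masses fixed. These two masses are of order $1/k$. By (11), they differ by at most $C\kappa\Delta/k$. So neighboring distributions have $\chi^2\le C\kappa^2\Delta^2/k=C\gamma^2/n$. For small $\gamma$, Proposition 3 yields $\mathfrak M\ge ck/(n\kappa)$, which proves part 1.

*Proof of Part 2.* Assume that $\varepsilon>0$. Let $s=\varepsilon/(6K)$, $\beta=1-s$, and $p=\sigma(b\beta^2/\alpha)\in[1/2,\sigma(b)]$. Use the points (13) with $k=1$. For $|\gamma|\le1/2$, let $Q_\gamma$ put mass $p$ on $z_0$ and mass $(1-p)(1\pm\gamma)/2$ on $z_{1,\pm}$.

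The risk $R_\gamma$ depends only on $x=\theta\cdot e_0$ and $y=\theta\cdot e_1$. It equals $R_0-\gamma H$, where $R_0$ is even in $y$ and
$$H(x,y)=\frac{1-p}2\big[\varphi(-\beta x-\sqrt s\,y)-\varphi(-\beta x+\sqrt s\,y)\big].$$
By (2), $H$ has the sign of $y$ and $|H|\asymp\sqrt s\,|y|$.

Let $f(x)=R_0(x,0)=p\varphi(\beta x)+(1-p)\varphi(-\beta x)$. By (1),
$$f'(x)=\beta(1-p)\,|\varphi'(\beta x)|\,\big(e^{b\beta x/\alpha}-e^{b\beta^2/\alpha}\big).$$
Consequently, with $1/\infty=0$,
$$f(x)-f(\beta)\ge c(x-\beta)^2/\alpha\qquad\text{on }[-1,1].\tag{14}$$

Put $\Gamma=(1-p)\varepsilon s^2/(8L)\asymp\varepsilon^3$. At $(\beta,\pm\sqrt s)\in\mathbb B$, the margins of $z_{1,+}$ and $z_{1,-}$ are the two numbers $-\beta^2\pm s$. They lie in $[-1,-1+3s]$, where (3) gives $\varphi''\le-\varepsilon/(2L)$. Thus
$$R_0(\beta,\pm\sqrt s)\le f(\beta)-\frac{(1-p)\varepsilon s^2}{4L}=f(\beta)-2\Gamma.\tag{15}$$
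On the other hand, $\varphi''\ge-L\varepsilon$ on $[-1,1]$. So, whenever $y^2\le s/(4K)$,
$$R_0(x,y)\ge f(x)-(1-p)L\varepsilon sy^2/2\ge f(\beta)-\Gamma.$$

It follows that $R_0$ has two minimizers $(x_1,\pm y_1)$ with $y_1^2>s/(4K)$. Evaluating $R_\gamma$ at the better of them gives $\min R_\gamma\le\min R_0-c|\gamma|\varepsilon$. If $\gamma y\le0$, then $R_\gamma(x,y)\ge\min R_0$. Therefore, under $Q_\gamma$,
$$\mathcal E(\theta)\ge c|\gamma|\varepsilon\qquad\text{whenever }\gamma y\le0.\tag{16}$$
For $\gamma=\pm1/(4\sqrt n)$, we have $\chi^2(Q_\gamma\|Q_{-\gamma})=4(1-p)\gamma^2/(1-\gamma^2)\le1/(2n)$. Proposition 3 with $k=1$ proves part 2.

*Proof of Part 3.* Take $s=n^{-1/5}/4$, $\mu(-1)=s$, and $\mu(s)=1$. For a constant $0<\gamma\le1/32$, let
$$\Delta=\frac\gamma{\kappa\sqrt{ns}}\le32\gamma s\le s,\qquad\vartheta_\pm=1-2s\pm\Delta.$$
By (12), $\mathcal E(\theta)\ge cs\kappa(\theta-\vartheta_\pm)^2$ under $P_{\vartheta_\pm}$.

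Under $P_\vartheta$, the odds of the atom $-\lambda$ equal $s|\psi'(s\vartheta)|/|\psi'(-\vartheta)|\asymp s$. By (11), their derivative in $\vartheta$ is at most $Cs\kappa$ in absolute value on $[\vartheta_-,\vartheta_+]$. So the two distributions have $\chi^2\le Cs\kappa^2\Delta^2=C\gamma^2/n$. For small $\gamma$, Proposition 3 gives $\mathfrak M\ge cs\kappa\Delta^2\ge c/(n\kappa)$.

*Proof of Part 4.* Let $s=\varepsilon/(3K^2)$. For $\omega>0$, put mass $s\omega/(1+s\omega)$ at $-1$ and the remaining mass at $s$. The risk is $sF_\omega/(1+s\omega)$, where
$$F_\omega(\theta)=\varphi(s\theta)/s+\omega\varphi(-\theta).$$
By (2), $F_{1/K}$ is nonincreasing and $F_K$ is nondecreasing. By continuity, some $\omega_0\in[1/K,K]$ satisfies
$$\min_{[-1,1-s]}F_{\omega_0}=F_{\omega_0}(1).$$
Let $\theta_1\le1-s$ attain this minimum. On $[1-s,1]$, (3) gives
$$F_{\omega_0}''\le2Ls+\omega_0(Ls-\varepsilon/L)\le\omega_0(3LKs-\varepsilon/L)=0.$$
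So the minimum over that interval is at an endpoint, and both $\theta_1$ and $1$ minimize $F_{\omega_0}$ on $[-1,1]$.

Take $\omega_\pm=\omega_0(1\pm\gamma)$, where $\gamma=c_1/\sqrt{ns}$. The hypothesis gives $ns\ge c$. Thus, for small $c_1$, we have $\gamma\le1/2$ and $\chi^2\le Cs\gamma^2\le1/(2n)$.

The function $\theta\mapsto\varphi(-\theta)$ has slope at least $1/L$. Under $\omega_+$, comparison with $\theta_1$ shows that every $\theta\ge1-s/2$ has excess risk at least $c\gamma s^2$. Under $\omega_-$, comparison with $1$ shows the same for every $\theta\le1-s/2$. Proposition 3 gives $\mathfrak M\ge c\gamma s^2\ge c\varepsilon^{3/2}/\sqrt n$. ∎

### C. Proof of the Lower Bound in Theorem 2

A global minimizer is a local minimizer, so $\mathfrak M_{\rm loc}\ge\mathfrak M\ge c\rho$. Since $\rho\ge\varepsilon_+/\sqrt n$, it suffices to prove $\mathfrak M_{\rm loc}\ge c\varepsilon^3$ when $\varepsilon>0$ and $n\ge C_1\varepsilon^{-4}$.

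Use the distribution $Q_\gamma$ from part 2 of Proposition 5, with $\gamma=c_1\varepsilon^2$. We choose $c_1$ small and then $C_1$ large. With probability at least $1/2$, the three empirical frequencies are within $2/\sqrt n$ of their means. On this event, the empirical distribution has the same form as $Q_\gamma$, with parameters satisfying
$$|\hat p-p|+|\hat\gamma-\gamma|\le C/\sqrt n.$$
In particular, $0\le\hat\gamma\le2\gamma$ and $1-\hat p\ge(1-p)/2$.

Let $\hat f(x)=\hat R(x,0)$. The calculation in (15), with $\hat p$ in place of $p$, gives
$$\hat R(\beta,-\sqrt s)\le\hat f(\beta)-\Gamma+C\gamma s\le\hat f(\beta)-\Gamma/2.$$
By (14),
$$\hat f(x)-\hat f(\beta)\ge c(x-\beta)^2/\alpha-C|x-\beta|/\sqrt n.$$
If $\alpha\le2\alpha^*$, the right side is at least $-C/n\ge-C\varepsilon^4/C_1$. If $\alpha>2\alpha^*$, then $\varepsilon>1/(2\alpha^*)$, and the right side is at least $-C/\sqrt n\ge-C\varepsilon^3/\sqrt{C_1}$. In both cases, $\min\hat f\ge\hat f(\beta)-\Gamma/4$.

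Hence the minimum of $\hat R$ over $\mathbb B\cap\{y\le0\}$ is attained at a point with $y<0$. That point is a local minimizer on $\mathbb B$. By (16), its excess risk is at least $c\gamma\varepsilon\ge c\varepsilon^3$. ∎

### D. Proof of Theorem 3

In this proof, constants may depend on both $r$ and $\alpha$. We show that an efficient learner can compute the clique number of a graph.

*Step 1: fixing one coordinate.* For $p\in(0,1)$, let $f(x)=p\varphi(x)+(1-p)\varphi(-x/2)$. By (1),
$$f'(x)=\frac{1-p}2\,|\varphi'(x)|\Big(J(x)-\frac{2p}{1-p}\Big),\qquad J(x)=e^{3bx/(4\alpha)}\Big(\frac{\cosh(bx/2)}{\cosh(bx/4)}\Big)^{1+q}.$$
Here $J'>0$ on $(0,1]$, and $J(-x)\le J(x)$ for $x\ge0$. Choose $x_0<1$ close to $1$ with $J(x_0)$ rational, and define $p$ by $2p/(1-p)=J(x_0)$. Then $f'<0$ on $(-x_0,x_0)$, $f'>0$ on $(x_0,1]$, and $f''(x_0)>0$.

As $x_0\to1$, the oscillation of $f$ on $[-1,-x_0]$ tends to zero, while $f(-x_0)-f(x_0)\ge f(0)-f(1/2)$ stays bounded away from zero. So, for $x_0$ close enough to $1$, the point $x_0$ is the unique minimizer and
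$$f(x)-f(x_0)\ge c(x-x_0)^2\qquad\text{on }[-1,1].\tag{17}$$

Since $\alpha>\alpha^*$, we have $\varphi''<0$ near $-1$. Also, $\varphi'''$ is analytic and not identically zero. We can therefore fix $x_0$ and a rational $\beta\in(0,1)$ such that $t_0=-\beta x_0$ satisfies
$$c_2:=-\varphi''(t_0)/2>0,\qquad c_3:=|\varphi'''(t_0)|>0.$$

*Step 2: encoding the graph.* Consider a graph with $m\ge1$ edges and clique number $k$. Let $N$ be its total number of vertices and edges, and index the coordinates of $\mathbb R^N$ by them. Following Nesterov [19], define
$$T(w)=\sum_{\text{edges }ij}w_iw_jw_{ij},\qquad T^*=\max_{\|w\|=1}T(w).$$
The Motzkin–Straus theorem [20] states that the maximum of $\sum_{\text{edges }ij}y_iy_j$ over the probability simplex is $(1-1/k)/2$. Optimizing first over the edge coordinates by Cauchy–Schwarz, we obtain
$$(T^*)^2=\max_{0\le a\le1}a^2(1-a)\,\frac{1-1/k}2=\frac2{27}\Big(1-\frac1k\Big).\tag{18}$$

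Form a list containing, for each edge $ij$, the four vectors $\zeta e_i+\zeta'e_j+\zeta\zeta'e_{ij}$ with $\zeta,\zeta'\in\{\pm1\}$. If coordinate $l$ is used by $m_l$ edges, add $2(m-m_l)$ copies of each of $e_l$ and $-e_l$. The list has length $\Lambda\le8mN$. Let $A$ be uniform on it, and put $\nu=4m/\Lambda\in[1/(2N),1]$. Then $\|A\|^2\le3$, and
$$\mathbb EA=0,\qquad\mathbb E(w\cdot A)^2=\nu\|w\|^2,\qquad\mathbb E(w\cdot A)^3=6\nu T(w).$$
In particular, $\mathbb E(w\cdot A)^4\le3\nu$ for $\|w\|\le1$. If $\varphi'''(t_0)>0$, replace $A$ by $-A$.

*Step 3: the distribution.* Let $s=c_1/N^2$, where $c_1$ is a small positive rational with $\beta^2+3c_1^2\le1$. Let $\lambda=\nu s^4$ and $d=N+1$. With probability $\lambda/(1+\lambda)$, set $Z=(-\beta,sA)$. Otherwise, set $Z=(1,0)$ or $Z=(-1/2,0)$, with conditional probabilities $p$ and $1-p$. Then $Z\in\mathbb B$.

For $\theta=(x,w)\in\mathbb B$, Taylor expansion about $t_0$ gives
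$$(1+\lambda)R(x,w)=f(x)+\lambda\varphi(t_0)-\lambda\nu s^2\big(c_2\|w\|^2+c_3sT(w)\big)+O\big(\lambda^2+\lambda|x-x_0|\big),$$
with a constant independent of the graph.

*Step 4: decoding.* Run the learner with $\xi=\lambda^2$, and suppose that its output $(x,w)$ has excess risk at most $\xi$. Write $w=\varrho u$ with $\varrho\ge0$ and $\|u\|=1$, and let $\varrho_0=\sqrt{1-x_0^2}$. Compare the output with $(x_0,\varrho_0u^*)$, where the unit vector $u^*$ attains $T^*$. By (17),
$$c(x-x_0)^2+\lambda\nu s^2(\mathrm I+\mathrm{II}+\mathrm{III})\le C\big(\lambda^2+\lambda|x-x_0|\big),\tag{19}$$
where
$$\mathrm I=c_2(\varrho_0^2-\varrho^2),\qquad\mathrm{II}=c_3sT^*(\varrho_0^3-\varrho^3),\qquad\mathrm{III}=c_3s\varrho^3\big(T^*-T(u)\big)\ge0.$$
Since $\varrho^2\le1-x^2\le\varrho_0^2+2|x-x_0|$, both I and II are at least $-C|x-x_0|$. Hence (19) gives $|x-x_0|\le C\lambda$.

Using this in (19) shows that each of I, II, and III is at most $Cs^2$. For small $c_1$, the bound on I gives $\varrho\ge\varrho_0/2$. The bound on III then gives $T^*-T(u)\le Cs$, and so
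$$\Big|\frac{T(w)^2}{\|w\|^6}-\frac2{27}\Big(1-\frac1k\Big)\Big|\le\frac{Cc_1}{N^2}.$$
The values in (18) for distinct $k\le N$ are at least $2/(27N^2)$ apart. Thus, for small $c_1$, rounding recovers $k$.

All atoms and probabilities are rational with polynomial bit length, and $1/\xi$ is polynomial in $N$. The samples can therefore be generated in polynomial time with negligible error. An efficient learner would place the clique problem in BPP. ∎
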